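# Non-convex Compressed Sensing with Iterative Hard Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the theorem of Soma and Yoshida that $O(s^{2/q}\log n)$ Rademacher measurements allow stable signal recovery in $\ell_q$ quasi-norm in polynomial time. Their proof uses the sum-of-squares method. A later proof by Morgan and Nelson reduces the problem to the restricted isometry theory of basis pursuit.

In this paper, we give a self-contained proof of about one page that uses neither. We show that each step of iterative hard thresholding halves the $\ell_q$ error until it is within a constant factor of the best $s$-sparse error. The argument covers every $0<q\le 1$ and every constant factor greater than one.

## 1 Introduction

In compressed sensing, we observe $\boldsymbol y=A\boldsymbol x$ for a known matrix $A\in\mathbb R^{m\times n}$ with few rows, and try to reconstruct a nearly sparse signal $\boldsymbol x\in\mathbb R^n$. Call a vector *$s$-sparse* if at most $s$ of its entries are non-zero. For $0<q\le1$, let $\|\boldsymbol v\|_q=(\sum_i|v(i)|^q)^{1/q}$ and

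$$\sigma_s(\boldsymbol x)_q=\min\{\|\boldsymbol x-\boldsymbol x'\|_q : \boldsymbol x'\text{ is $s$-sparse}\}.$$

A recovery scheme is *stable*, or *instance optimal* [6], if its output $\boldsymbol z$ always satisfies $\|\boldsymbol z-\boldsymbol x\|_q=O(\sigma_s(\boldsymbol x)_q)$.

The natural decoder minimizes $\|\boldsymbol z\|_q$ subject to $A\boldsymbol z=\boldsymbol y$, but this problem is NP-hard for $q<1$ [7]. Soma and Yoshida [12, Theorems 1.2 and 4.2] showed that efficient recovery is nevertheless possible. They proved the following for $q$ of the form $2^{-k}$.

**Theorem 1.1 (Main theorem, informal version).** *Fix $q\in(0,1]$, and draw a normalized Rademacher matrix $A$ with $m=O(s^{2/q}\log n)$ rows. With high probability, simultaneously for all $\boldsymbol x\in[-1,1]^n$ and $\epsilon>0$, a polynomial-time algorithm given $A\boldsymbol x$ finds $\boldsymbol z$ with $\|\boldsymbol z-\boldsymbol x\|_q\le O(\sigma_s(\boldsymbol x)_q)+\epsilon$.*

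Our contribution is a short and elementary proof of this theorem. It also gives slightly more than [12]: the exponent $q\in(0,1]$ is arbitrary, the factor in front of $\sigma_s(\boldsymbol x)_q$ can be any constant $C>1$, the output is $s$-sparse, and decoding takes $O(mn\log(n/\epsilon))$ arithmetic operations.

### 1.1 Iterative Hard Thresholding

Let $H_s(\boldsymbol u)$ keep $s$ entries of $\boldsymbol u$ of largest magnitude, with ties broken arbitrarily, and set the others to zero. Our decoder is the *iterative hard thresholding* (IHT) algorithm of Blumensath and Davies [4], without modification:

$$\boldsymbol z_0=\boldsymbol 0,\qquad \boldsymbol u_t=\boldsymbol z_t+A^\top(\boldsymbol y-A\boldsymbol z_t),\qquad \boldsymbol z_{t+1}=H_s(\boldsymbol u_t).\tag{1.1}$$

### 1.2 Proof Outline

Suppose that the columns of $A$ are unit vectors whose pairwise inner products are at most $\mu$ in magnitude. The two halves of an iteration then satisfy

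$$\|\boldsymbol u_t-\boldsymbol x\|_\infty\le\mu\|\boldsymbol z_t-\boldsymbol x\|_q,\qquad \|\boldsymbol z_{t+1}-\boldsymbol x\|_q^q\le\sigma_s(\boldsymbol x)_q^q+3s\|\boldsymbol u_t-\boldsymbol x\|_\infty^q .$$

Together they contract the $\ell_q$ error, up to the term $\sigma_s(\boldsymbol x)_q$, once $\mu$ is a small multiple of $s^{-1/q}$. A union bound over pairs of columns shows that $O(s^{2/q}\log n)$ random rows achieve this.

### 1.3 Technical Contributions

Neither of the two estimates is new (see Section 1.4). Our observation is that they close into a recurrence in $\ell_q$ itself, and that this recurrence already proves Theorem 1.1. We compare the result with the two earlier proofs that we know.

**No relaxation.** The proof in [12] discretizes the signal, lifts the problem to a polynomial program, and proves a null space property for pseudodistributions. It then handles exponentially many constraints with a separation oracle and rounds the solution. We need none of these steps.

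**No underlying recovery theorem.** The simplest earlier proof known to us is that of Morgan and Nelson [10]. They run a decoder with an $\ell_2/\ell_1$ guarantee and truncate its output. Their analysis combines a truncation inequality with Hölder's inequality and a shelling lemma. To supply the decoder for a Rademacher matrix, one also needs:

- the restricted isometry property, proved by concentration and a net argument [2];
- Candès's analysis of basis pursuit under that property [5];
- a polynomial-time algorithm for linear programming.

Of all these ingredients we keep only the truncation inequality. Applied repeatedly, it needs no better estimator than multiplication by $A^\top$. The longer route does yield a stronger result, with $O(s\log(n/s))$ rows and no additive error. We do not reprove that improvement of Theorem 1.1.

### 1.4 Related work

The calculation in Lemma 3.1 is the one that opens the proof of [10, Theorem 7], and its $\ell_1$ version is standard in sketching [8]. Nelson, Nguyen, and Woodruff [11, Lemma 2] use the bound $\|A^\top A\boldsymbol v-\boldsymbol v\|_\infty\le\mu\|\boldsymbol v\|_1$ for point queries. The coherence bound for Rademacher matrices is classical [1] and is also used in [12].

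Maleki [9] analyzed IHT in terms of coherence. Wang et al. [13] proved linear convergence in $\ell_p$ norms, $p\ge1$, for sparse signals with noisy measurements. For $q=1$, our recurrence is essentially the one in their Theorem 3. Repeatedly estimating the residual and truncating is also the principle of sparse matching pursuit [3].

### 1.5 Organization

Section 2 fixes notation. Section 3 analyzes IHT for any matrix of small coherence. Section 4 bounds the coherence of a Rademacher matrix and deduces the main theorem.

## 2 Preliminaries

Throughout, $q\in(0,1]$, $n\ge2$, and $1\le s\le n$. For $S\subseteq\{1,\dots,n\}$, the vector $\boldsymbol v_S$ agrees with $\boldsymbol v$ on $S$ and is zero elsewhere. Since $(a+b)^q\le a^q+b^q$ for $a,b\ge0$, we have

$$\|\boldsymbol u+\boldsymbol v\|_q^q\le\|\boldsymbol u\|_q^q+\|\boldsymbol v\|_q^q\qquad\text{and}\qquad\|\boldsymbol v\|_1\le\|\boldsymbol v\|_q.\tag{2.1}$$

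**Definition 2.1 (Coherence).** If the columns $\boldsymbol a_1,\dots,\boldsymbol a_n$ of $A$ have unit $\ell_2$ norm, the *coherence* of $A$ is $\max_{i\ne j}|\langle\boldsymbol a_i,\boldsymbol a_j\rangle|$. Equivalently, it is the largest magnitude of an entry of $I-A^\top A$.

## 3 Signal Recovery Based on Small Coherence

We first show that truncation turns an entrywise estimate into an $\ell_q$ estimate.

**Lemma 3.1.** *For all $\boldsymbol u,\boldsymbol x\in\mathbb R^n$,*

$$\|H_s(\boldsymbol u)-\boldsymbol x\|_q^q\le\sigma_s(\boldsymbol x)_q^q+3s\|\boldsymbol u-\boldsymbol x\|_\infty^q.$$

*Proof.* Let $T$ be the set of $s$ indices kept by $H_s(\boldsymbol u)$. Let $S$ index $s$ entries of $\boldsymbol x$ of largest magnitude, so that $\sigma_s(\boldsymbol x)_q^q=\|\boldsymbol x\|_q^q-\|\boldsymbol x_S\|_q^q$. Both $\|(\boldsymbol u-\boldsymbol x)_S\|_q^q$ and $\|(\boldsymbol u-\boldsymbol x)_T\|_q^q$ are at most $\Delta:=s\|\boldsymbol u-\boldsymbol x\|_\infty^q$. By (2.1) and the choice of $T$,

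$$\|\boldsymbol x_T\|_q^q\ \ge\ \|\boldsymbol u_T\|_q^q-\Delta\ \ge\ \|\boldsymbol u_S\|_q^q-\Delta\ \ge\ \|\boldsymbol x_S\|_q^q-2\Delta.$$

Hence

$$\|\boldsymbol u_T-\boldsymbol x\|_q^q=\|(\boldsymbol u-\boldsymbol x)_T\|_q^q+\|\boldsymbol x\|_q^q-\|\boldsymbol x_T\|_q^q\le\sigma_s(\boldsymbol x)_q^q+3\Delta.\qquad\square$$

We now apply the lemma once per iteration.

**Theorem 3.1.** *Let $C>1$, and suppose that $A$ has unit columns and coherence at most*

$$\mu:=\frac12\left(\frac{1-C^{-q}}{3s}\right)^{1/q}.\tag{3.1}$$

*Then for every $\boldsymbol x\in\mathbb R^n$ and $t\ge0$, the iterates (1.1) with $\boldsymbol y=A\boldsymbol x$ satisfy*

$$\|\boldsymbol z_t-\boldsymbol x\|_q\le\max\{C\sigma_s(\boldsymbol x)_q,\ 2^{-t}\|\boldsymbol x\|_q\}.$$

*Proof.* Write $e_t=\|\boldsymbol z_t-\boldsymbol x\|_q$ and $\sigma=\sigma_s(\boldsymbol x)_q$. Since $\boldsymbol u_t-\boldsymbol x=(I-A^\top A)(\boldsymbol z_t-\boldsymbol x)$, Definition 2.1 and (2.1) give

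$$\|\boldsymbol u_t-\boldsymbol x\|_\infty\le\mu\|\boldsymbol z_t-\boldsymbol x\|_1\le\mu e_t.\tag{3.2}$$

By Lemma 3.1 and (3.1),

$$e_{t+1}^q\le\sigma^q+3s\mu^qe_t^q=C^{-q}(C\sigma)^q+(1-C^{-q})(e_t/2)^q.$$

The right-hand side is a weighted average of $(C\sigma)^q$ and $(e_t/2)^q$. Therefore $e_{t+1}\le\max\{C\sigma,\ e_t/2\}$. As $e_0=\|\boldsymbol x\|_q$, the claim follows by induction. $\square$

## 4 Imposing Small Coherence

A *normalized Rademacher matrix* $A\in\mathbb R^{m\times n}$ has independent entries, each uniform on $\{\pm1/\sqrt m\}$. In particular, its columns are unit vectors.

**Lemma 4.1.** *Let $\mu>0$ and $\delta\in(0,1)$. If $m\ge2\mu^{-2}\ln(n^2/\delta)$, then such a matrix has coherence at most $\mu$ with probability at least $1-\delta$.*

*Proof.* For $i\neq j$, the variable $X=m\langle\boldsymbol a_i,\boldsymbol a_j\rangle$ is a sum of $m$ independent uniform signs. By symmetry, Markov's inequality for $e^{\mu X}$, and $\cosh\mu\le e^{\mu^2/2}$,

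$$\Pr[|X|>m\mu]\le2e^{-m\mu^2}(\cosh\mu)^m\le2e^{-m\mu^2/2}\le2\delta/n^2.$$

A union bound over the $\binom n2$ pairs completes the proof. $\square$

The main theorem follows.

**Theorem 4.1 (Formal version of Theorem 1.1).** *Fix constants $q\in(0,1]$, $C>1$, and $\delta\in(0,1)$. Let $A\in\mathbb R^{m\times n}$ be a normalized Rademacher matrix with*

$$m\ \ge\ 8\left(\frac{3s}{1-C^{-q}}\right)^{2/q}\ln\frac{n^2}{\delta},$$

*so that $m=O(s^{2/q}\log n)$ suffices. With probability at least $1-\delta$, the following holds for all $\boldsymbol x\in[-1,1]^n$ and $\epsilon\in(0,1]$. Given $\boldsymbol y=A\boldsymbol x$, after $t=\lceil\log_2(n^{1/q}/\epsilon)\rceil$ iterations IHT returns an $s$-sparse vector $\boldsymbol z_t$ with*

$$\|\boldsymbol z_t-\boldsymbol x\|_q\le\max\{C\sigma_s(\boldsymbol x)_q,\ \epsilon\}\le C\sigma_s(\boldsymbol x)_q+\epsilon.$$

*It uses $O(mn\log(n/\epsilon))$ arithmetic operations and comparisons.*

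*Proof.* By Lemma 4.1, with probability at least $1-\delta$ the coherence of $A$ is at most the value $\mu$ in (3.1). This event does not depend on $\boldsymbol x$ or $\epsilon$. When it occurs, Theorem 3.1 gives the error bound, because $2^{-t}\|\boldsymbol x\|_q\le2^{-t}n^{1/q}\le\epsilon$. An iteration consists of two matrix-vector products and $s\le m$ scans for a largest remaining entry, so it costs $O(mn)$ operations. $\square$

**Remark 4.1 (Finite precision).** The running time is also polynomial in the bit model. Suppose that each $\boldsymbol u_t$ is computed from the current $\boldsymbol z_t$ with entrywise error at most $\mu\epsilon/2$. Then the bound in (3.2) becomes $\mu(e_t+\epsilon/2)$, and the same proof gives $e_{t+1}\le\max\{C\sigma,\ e_t/2+\epsilon/4\}$. By induction, $e_t\le\max\{C\sigma,\ 2^{-t}\|\boldsymbol x\|_q+\epsilon/2\}$, so one extra iteration restores the guarantee. Since $\|\boldsymbol z_t\|_\infty\le1+e_t=O(n^{1/q})$ and $\mu^{-1}\le\sqrt m$, it is enough to read $\boldsymbol y$ and do all arithmetic with $O(\log(mn/\epsilon))$ bits per number.
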